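# One Gradient Is Not Enough: Lower Bounds for Asynchronous Optimization under Data-Dependent Delays

Claude

*Autonomous unpublished manuscript*

## Abstract

With $M$ workers, $T$ updates and data-dependent delays, the ordered double momentum of Dahan et al. (2026) minimizes a smooth convex objective at the rate $O(1/\sqrt T+M/T)$. It differentiates every sample at two points. We show that the second evaluation cannot be removed. Under the same assumptions, (i) every algorithm that evaluates each sample once has error $\tilde\Omega((M/T)^{15/16})$. For non-convex objectives, (ii) the $(M/T)^{2/3}$ term of ordered momentum is optimal for such algorithms up to a logarithm, even with bounded additive noise, whereas (iii) a second evaluation lowers it to $M/T$ when the sample losses are smooth. The lower bounds hold for all randomized algorithms, with unlimited memory and computation.

## 1 Introduction

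Asynchronous training lets a server use each gradient as soon as it arrives. If computation time depends on the data, the gradients that have arrived form a biased sample of those requested. The server's protection is that only $M$ requests can be outstanding at once.

Dahan, Reshef, Goldstein and Levy (2026) show that this protection is enough for smooth convex problems. With problem constants set to one, their Ordered $\mu^2$-SGD attains $O(1/\sqrt T+M/T)$, the rate of asynchronous SGD under data-independent delays. For non-convex problems, their Ordered Momentum has the larger delay term $(M/T)^{2/3}$.

The two methods ask different things of a worker. Ordered Momentum takes one gradient per sample. Ordered $\mu^2$-SGD takes two gradients of the same sample, so the worker must hold two models and replay its randomness. This is not possible when each gradient comes from an interaction that cannot be repeated.

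Under data-independent delays, one evaluation suffices for the convex rate. It is therefore natural to try to remove the second evaluation, perhaps through a better momentum scheme or a robust estimator. In this work, we prove that no such method exists.

**Our Contributions.** The table lists the delay term when sample losses are smooth and have bounded gradients.

| | One evaluation per sample | Two evaluations per sample |
|---|---|---|
| Convex, excess loss | $\tilde\Omega((M/T)^{15/16})$ (Theorem 4.2); $O((M/T)^{4/5})$ (Theorem 4.3) | $O(M/T)$ (Dahan et al.) |
| Non-convex, squared gradient norm | $\tilde\Omega((M/T)^{2/3})$ (Theorem 3.2); $O((M/T)^{2/3})$ (Dahan et al.) | $O(M/T)$ (Theorem 3.3) |

- Our main result is a polynomial separation between one and two evaluations, under exactly the convex assumptions of Dahan et al. Its proof uses small, rapid oscillations of the sample losses to move all information about the objective into a small fraction of the gradients, which are then delayed.
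- For non-convex objectives, we determine the one-evaluation delay term up to a logarithmic factor. The hard instance has additive noise, so a smoothness assumption on the noise cannot help.

The two upper bounds that we prove combine standard tools, and serve to locate the lower bounds.

**Related Work.** Rates for asynchronous SGD that do not depend on the largest delay were obtained by Aviv et al. (2021), Koloskova et al. (2022) and Mishchenko et al. (2022). The asynchronous lower bounds that we know of take the timing to be independent of the samples (Arjevani et al., 2020; Tyurin and Richtárik, 2023; Tovmasyan et al., 2026).

Arjevani et al. (2023) slow down the chain function of Carmon et al. (2020) by making informative samples rare, and we follow this general plan. Their bounds hold for any number of evaluations per sample. A separation needs a different kind of instance, in which the information is visible in pairs of gradients and hidden in single ones.

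Our convex objective is a smoothed, sparse variant of the shifted maximum of Nemirovski (1994). Making two distributions identical by deleting a small part of each is the subtractive contamination argument of robust statistics (Diakonikolas and Kane, 2023). The oscillations are adapted from Nash (1954), who used them to add a prescribed rank-one term to a metric. We use them to add one to the covariance of a random gradient.

## 2 Settings

The goal is to minimize $f(\mathbf x)=\mathbb E_{\mathbf z\sim\mathcal D}f(\mathbf x;\mathbf z)$ using a server and $M$ workers.

**Asynchronous Algorithms.** A *job* consists of one point for a *one-evaluation algorithm*, and of two points for a *two-evaluation algorithm*. The worker draws a fresh $\mathbf z\sim\mathcal D$ and computes $\nabla f(\cdot;\mathbf z)$ at the points of its job.

The server first issues $M$ jobs. In each of $T$ iterations, a *scheduler* selects a pending job. The server learns which job it is, receives its gradients, and issues a new job. Finally, the server outputs a point $\hat{\mathbf x}$. All points lie in the domain, and may be arbitrary measurable functions of the server's observations and a random seed.

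The scheduler may use all points issued and all samples drawn so far. The data-dependent analysis of Dahan et al. covers such schedulers, since it uses only a bound on the number of pending jobs.

**Assumption 2.1 (Smooth losses with bounded gradients).** For every $\mathbf z$, the map $\nabla f(\cdot;\mathbf z)$ is $L$-Lipschitz and has norm at most $G$. We write $\sigma^2\le G^2$ for a bound on its variance.

**Assumption 2.2 (Non-convex objective).** The domain is $\mathbb R^d$, and $f(\mathbf 0)-\inf f\le\Delta$.

**Assumption 2.3 (Convex objective).** The domain is a compact convex set $\mathcal K$ of diameter $D$, and $f$ is convex, with minimum $f^\star=f(\mathbf x^\star)$ on $\mathcal K$.

Under Assumptions 2.1 and 2.2, Theorem 3.2 of Dahan et al. gives a one-evaluation algorithm with
$$\mathbb E\|\nabla f(\hat{\mathbf x})\|^2\le O\Big(\frac{L\Delta}T+\frac{\sigma\sqrt{L\Delta}}{\sqrt T}+\Big(\frac{GL\Delta M}T\Big)^{2/3}\Big).\tag{1}$$
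Assumptions 2.1 and 2.3 are the hypotheses of their Theorem 4.2, which gives a two-evaluation algorithm with
$$\mathbb Ef(\hat{\mathbf x})-f^\star\le O\Big(\frac{D(\sigma+DL)}{\sqrt T}+\frac{D(G+DL)M}T\Big).\tag{2}$$

**Notations.** We use $\|\cdot\|$ for the Euclidean and operator norms, $\mathbf e_i$ for the coordinate vectors, and $\partial_{\mathbf v}$ for the derivative along $\mathbf v$. Logarithms are natural, and $[n]=\{1,\dots,n\}$.

## 3 A Framework for Asynchronous Lower Bounds

**The Scheduler.** A fixed rule $S(\mathbf x,\mathbf z)\in\{0,1\}$ labels each job *fast* ($0$) or *slow* ($1$). The scheduler returns the oldest fast job if there is one, and otherwise the oldest slow job. This is the arrival order when fast jobs are instantaneous and slow jobs take equal times.

A slow job returns only when all workers hold slow jobs. Suppose a fraction $p$ of the jobs are slow, and only these carry new information. Then the server has about $pT/M$ rounds of adaptivity. The next lemma makes this precise, and also accounts for what the arrival order reveals.

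**Lemma 3.1 (One secret per round).** *Let $T\ge M$, $p\in(0,1)$, $n\ge 8pT/M$ and $\varepsilon=1/(16T)$. Consider instances on a common domain, each with a rule $S$, indexed by a finitely supported random vector $\theta=(\theta_1,\dots,\theta_n)$. Suppose that for each $r\in[n]$ there are sets $\mathcal E_r(\theta)$ and probability laws $Q^0_r(\mathbf x,\theta_{<r})$ and $Q^1_r(\mathbf x,\theta_{\le r})$ such that, for every fixed $\mathbf x$:*

*(a) $\Pr\{\mathbf x\in\mathcal E_r(\theta)\mid\theta_{<r}\}\le\varepsilon$.*

*(b) For every $\theta$ with $\mathbf x\notin\mathcal E_r(\theta)$, the pair $(S(\mathbf x,\mathbf z),\nabla f(\mathbf x;\mathbf z))$ is within total variation $\varepsilon$ of a pair $(S',\mathbf g')$ with $S'\sim\mathrm{Bernoulli}(p)$ and $\mathbf g'\sim Q_r^{S'}$.*

*Then for every one-evaluation algorithm there is a $\theta$ such that, with probability at least $1/2$, we have $\hat{\mathbf x}\notin\mathcal E_r(\theta)$ for some $r\in[n]$.*

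**The Non-Convex Instance.** Bounded additive noise can be large in only a few directions, while the usual chain function uses many. We therefore separate the two roles. A noisy block of dimension $O(\log T)$ holds a lookup table that maps each secret to the next. Noiseless registers store the secrets already found, and account for the decrease of the objective. A job is slow when its gradient on the noisy block is large.

**Theorem 3.2 (Non-convex Objectives with One Evaluation).** *Let $T\ge\max\{M,3\}$ and $L\Delta\le G^2$. In a suitable dimension, for every one-evaluation algorithm there are a rule $S$ and losses $f(\mathbf x;\mathbf z)=f(\mathbf x)+\langle\mathbf z,\mathbf x\rangle$ satisfying Assumptions 2.1 and 2.2 such that, with probability at least $1/2$,*
$$\|\nabla f(\hat{\mathbf x})\|^2\ge\Omega\Big(\min\Big\{L\Delta,\Big(\frac{GL\Delta M}{T\log T}\Big)^{2/3}\Big\}\Big).$$

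**Theorem 3.3 (Non-convex Objectives with Two Evaluations).** *Let Assumptions 2.1 and 2.2 hold with $L\Delta\le G^2$. There is a two-evaluation algorithm such that, for every scheduler, with probability at least $3/4$,*
$$\|\nabla f(\hat{\mathbf x})\|^2\le O\Big(\frac{G\sqrt{L\Delta}\,M}T+\Big(\frac{G^2\sqrt{L\Delta}}T\Big)^{2/3}\Big).$$

**Remark 3.4 (Optimality of ordered momentum).** Apart from the logarithm, no one-evaluation algorithm improves the last term of (1), even on additive noise. On the same class, a second evaluation changes its exponent from $2/3$ to $1$.

## 4 A Convex Separation via Oscillating Losses

The lookup table of Section 3 is not convex. For convex objectives, we instead make the fast gradients entirely independent of the objective and of the query point.

### 4.1 First Ingredient: An Objective with Sparse Gradients

Let $d=6N^2$, and arrange the coordinates in $N$ layers $\mathbf x_j=(x_{j,1},\dots,x_{j,6N})$. Set $a=D/\sqrt{2N}$ and $\gamma=a/(2N)$. The domain
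$$\mathcal K=\{\mathbf x\le\mathbf 0:\ \|\mathbf x_j\|_1\le a\ \text{ for all } j\in[N]\}$$
has diameter $D$. Each layer has an independent, uniformly random *key* $\pi_j\in[6N]$. The objective is
$$f(\mathbf x)=\delta\gamma\log\sum_{j=1}^Ne^{v_j(\mathbf x)},\qquad v_j(\mathbf x)=\frac{x_{j,\pi_j}}\gamma-j.\tag{3}$$
It is convex on $\mathbb R^d$. Its gradient is $\delta\mathbf w(\mathbf x)$, where $\mathbf w(\mathbf x)$ is a probability vector supported on the key coordinates. From now on we also index coordinates by $i\in[d]$.

We would like to deliver each partial derivative $\delta w_i$ through rare, large gradients along $\mathbf e_i$. Shifting a noisy sample along $\mathbf e_i$ by a multiple of $w_i(\mathbf x)$ would do this. However, $w_i(\mathbf x)\mathbf e_i$ is not a gradient field, so no loss produces that shift.

### 4.2 Second Ingredient: Modulating the Variance

A loss can instead produce a *variance* proportional to $w_i(\mathbf x)$ along $\mathbf e_i$. Let $\boldsymbol\zeta$ have the density
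$$\varphi(\mathbf g)=\prod_{i=1}^d\frac1{\pi s}\operatorname{sech}(g_i/s),$$
and let $\bar{\boldsymbol\zeta}$ be $\boldsymbol\zeta$ with each coordinate clipped to $[-R/\sqrt d,R/\sqrt d]$. Draw $i\in[d]$, $u\in[-1,1]$ and $\vartheta\in[0,2\pi)$ uniformly and independently, and put $\rho(u)=(1-u)\mathbf 1\{u\ge0\}$. A fair coin selects one of two losses:
$$f(\mathbf x;\mathbf z)=\langle\bar{\boldsymbol\zeta},\mathbf x\rangle+\begin{cases}2f(\mathbf x)&\text{(signal)},\\[2pt] Rux_i+\dfrac{A\rho(u)}\omega\sqrt{w_i(\mathbf x)}\,\sin(\omega x_i+\vartheta)&\text{(ripple)}.\end{cases}\tag{4}$$
By symmetry, $\mathbb Ef(\mathbf x;\mathbf z)=f(\mathbf x)$. We tie the parameters together by
$$\delta=\frac{pR}8,\qquad A^2=16dR\delta,\qquad\omega=\frac R{s\gamma}.\tag{5}$$

Since $\nabla\sqrt{w_i}=\sqrt{w_i}(\mathbf e_i-\mathbf w)/(2\gamma)$ and the phase is uniform, the gradient of the oscillating term has the law of $\rho(u)\mathbf Y_i$, where
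$$\mathbf Y_i=A\sqrt{w_i}\Big(\cos\vartheta\;\mathbf e_i+\frac s{2R}\sin\vartheta\;(\mathbf e_i-\mathbf w)\Big).$$
Let $\tilde{\mathbf g}$ be the gradient of (4) with $\boldsymbol\zeta$ in place of $\bar{\boldsymbol\zeta}$. Its density is $P_{\mathbf w(\mathbf x)}$, where
$$P_{\mathbf w}(\mathbf g)=\frac12\varphi(\mathbf g-2\delta\mathbf w)+\frac1{4d}\sum_{i=1}^d\int_{-1}^1\mathbb E_\vartheta\,\varphi\big(\mathbf g-Ru\mathbf e_i-\rho(u)\mathbf Y_i\big)\,du.$$
Let $Q$ be the same density with $\delta=A=0$. It depends on neither $\mathbf x$ nor the keys.

**Lemma 4.1 (A common component).** *Suppose (5) holds, $s\le R$, and $A^2\le s^4/(128R^2)$. Then $P_{\mathbf w}\ge(1-p)Q$ pointwise, for every probability vector $\mathbf w$.*

The reason is Taylor's formula. The signal loss shifts the density near the origin, and the variance added by the ripples cancels this shift. To first order, what remains is a small transfer of mass from the origin to the segments $[\mathbf 0,R\mathbf e_i]$.

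### 4.3 Combining the Objective and the Losses

Include an independent uniform variable $U\in[0,1]$ in the sample, and declare a job fast exactly when
$$U\le(1-p)\,Q(\tilde{\mathbf g})\big/P_{\mathbf w(\mathbf x)}(\tilde{\mathbf g}).\tag{6}$$
By Lemma 4.1, a job is then fast with probability $1-p$, and conditionally on this, $\tilde{\mathbf g}\sim Q$.

**Theorem 4.2 (Lower Bound for Convex Objectives with One Evaluation).** *Let $T\ge3$ and $1\le M\le T/\log^{10}T$. There is a domain $\mathcal K$ of dimension $O((T/M)^{1/4})$ with the following property. For every one-evaluation algorithm, there are a rule $S$ and losses satisfying Assumptions 2.1 and 2.3 such that*
$$\mathbb Ef(\hat{\mathbf x})-f^\star\ge\Omega\Big(\frac{D\min\{G,DL\}}{\log^{9/8}T}\Big(\frac MT\Big)^{15/16}\Big).$$

**Theorem 4.3 (Upper Bound for Convex Objectives with One Evaluation).** *Let Assumptions 2.1 and 2.3 hold, and let $T\ge M$. There is a one-evaluation algorithm such that, for every scheduler,*
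$$\mathbb Ef(\hat{\mathbf x})-f^\star\le O\Big(\frac{D\sigma}{\sqrt T}+D(G+DL)\Big(\frac MT\Big)^{4/5}\Big).$$

**Remark 4.4 (The second evaluation supports more workers).** Take $G=L=D=1$. By (2), two evaluations preserve the rate $1/\sqrt T$ with up to $\sqrt T$ workers. With one evaluation, the largest such number lies between $\Omega(T^{3/8})$ and $\tilde O(T^{7/15})$.

**Remark 4.5 (The two delay regimes differ).** Under data-independent delays, one evaluation gives $O(1/\sqrt T+M/T)$ (Aviv et al., 2021; Mishchenko et al., 2022). Thus, for one-evaluation algorithms, data-dependent delays are polynomially harder than data-independent ones, even with smooth sample losses.

## 5 Conclusions and Future Work

The second gradient evaluation in ordered double momentum is necessary for its convex rate. In the non-convex setting, it is also necessary for any polynomial improvement of the delay term of ordered momentum.

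We have not determined the one-evaluation exponent for convex objectives, which lies in $[4/5,15/16]$. Two features of our instances, both allowed by Dahan et al., also deserve further study. The ripple losses are not individually convex, and the delay depends on the query point as well as on the sample. Our results do not cover models that exclude either feature.

## Appendix A: Technical Preliminaries

**Proof of Lemma 3.1.** The job issued in iteration $T$ never returns, so we replace it by the output. Number the points $\mathbf x_1,\dots,\mathbf x_{M+T}=\hat{\mathbf x}$ in order of issue. Let $c_k$ be the number of slow jobs among the first $k-1$, and call $r_k=1+\lfloor c_k/M\rfloor$ the *round* of point $k$.

*Slow jobs return in later rounds.* Suppose the $i$-th slow job returns before $\mathbf x_k$ is issued. When it was selected, the pending jobs were the slow jobs numbered $i,\dots,i+M-1$. Hence $c_k\ge i+M-1$. So $r_k$ exceeds $1+\lfloor(i-1)/M\rfloor$, which is the round of that slow job.

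*An ideal run.* Draw the labels as i.i.d. Bernoulli($p$) variables $S_k$, independently of $\theta$. Draw the gradient of job $k$ from $Q_{r_k}^{S_k}$ at $\mathbf x_k$, using independent auxiliary randomness. Abort if some $r_k$ exceeds $n$. By Markov's inequality, this has probability at most $2Tp/(nM)\le1/4$.

Condition on the labels, the auxiliary randomness and the server's seed. This fixes the rounds and the arrival order, and leaves the law of $\theta$ unchanged. By induction on $k$, the point $\mathbf x_k$ is a function of $\theta_{<r_k}$. Indeed, an earlier fast gradient depends only on $\theta_{<r}$ for some $r\le r_k$, and a slow gradient that has returned depends only on $\theta_{\le r}$ for some $r<r_k$. By (a), each point issued before an abort lies in $\mathcal E_{r_k}(\theta)$ with probability at most $\varepsilon$.

*Coupling.* Run the real and ideal processes with the same $\theta$ and seed. Suppose they agree before job $k$, with $r_k\le n$ and $\mathbf x_k\notin\mathcal E_{r_k}(\theta)$. By (b), the label and gradient of job $k$ can be coupled to agree except with probability $\varepsilon$.

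The total failure probability is at most $1/4+2T\cdot2\varepsilon=1/2$. Outside these failures, the runs agree and $\hat{\mathbf x}\notin\mathcal E_{r_{M+T}}(\theta)$. Averaging over $\theta$ gives the claim. ∎

**Lemma A.1.** *Fix $\mathbf g$ and let $\psi(\mathbf y)=\varphi(\mathbf g-\mathbf y)$. For a vector $\mathbf v$, let $\nu=\|\mathbf v\|_1/s$. Then*
$$\partial_{\mathbf v}^2\psi(\mathbf y)\ge-\nu^2\psi(\mathbf y).\tag{7}$$
*If $\nu\le1$, then also*
$$\psi(\mathbf y+\mathbf v)\ge\psi(\mathbf y)+\partial_{\mathbf v}\psi(\mathbf y)-2\nu^2\psi(\mathbf y),\tag{8}$$
$$\tfrac12\big(\psi(\mathbf y+\mathbf v)+\psi(\mathbf y-\mathbf v)\big)\ge\psi(\mathbf y)+\tfrac12\partial_{\mathbf v}^2\psi(\mathbf y)-2\nu^4\psi(\mathbf y).\tag{9}$$
*Translating $\varphi$ by $\mathbf v$ changes it by at most $\nu/2$ in total variation.*

**Proof.** The first four derivatives of $\log\operatorname{sech}$ are bounded in absolute value by $1,1,1,2$. Those of $h(t)=\log\psi(\mathbf y+t\mathbf v)$ are therefore bounded by $\nu,\nu^2,\nu^3,2\nu^4$. It follows that $(e^h)''\ge h''e^h\ge-\nu^2e^h$, which gives (7). Also,
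$$|(e^h)^{(4)}|=\big|h^{(4)}+4h'h'''+3(h'')^2+6(h')^2h''+(h')^4\big|\,e^h\le16\nu^4e^h.$$
For $\nu\le1$ and $|t|\le1$, we have $e^{h(t)}\le e\,\psi(\mathbf y)$. Taylor's theorem now gives (8) and (9), because $e/2$ and $16e/24$ are both below $2$. The last claim follows from $\int|\partial_{\mathbf v}\varphi|\le\nu$. ∎

## Appendix B: Non-Convex Analysis

**The Construction.** Let $W=48nT$ and $m\ge16\log(1+nW)$. There exist $1+nW$ unit vectors in $\mathbb R^m$ at pairwise distance at least $1$. To see this, note that two independent uniform vectors in $\{\pm m^{-1/2}\}^m$ have inner product above $1/2$ with probability at most $e^{-m/8}$, and take a union bound.

Call one of these vectors $\mathbf u_0$, and split the rest into $n$ groups of size $W$. The secrets $\theta_j=\mathbf u_j$ are independent, with $\mathbf u_j$ uniform in group $j$.

Fix two smooth, radial, radially non-increasing functions $\chi,\Theta:\mathbb R^m\to[0,1]$, with profiles independent of $m$, such that:

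- $\chi(\mathbf v)=1$ for $\|\mathbf v\|\le1/8$, and $\chi(\mathbf v)=0$ for $\|\mathbf v\|\ge1/4$;
- $\|\nabla\Theta(\mathbf v)\|\ge1$ for $1/8\le\|\mathbf v\|\le1/4$, and $\Theta(\mathbf v)=0$ for $\|\mathbf v\|\ge1/3$.

Let $H(\mathbf v)=\sqrt{1+\|\mathbf v\|^2}$. Its gradient and Hessian have norm at most $1$, and $\|\nabla H(\mathbf v)\|\ge1/9$ when $\|\mathbf v\|\ge1/8$.

Write $\mathbf x=(\mathbf a,\mathbf b,\mathbf y_1,\dots,\mathbf y_n)$, with all blocks in $\mathbb R^m$, and let $\chi_i=\chi(\mathbf y_i-\mathbf u_i)$. Define the lookup table and the pointer by
$$\mathbf t(\mathbf a)=\sum_{j=1}^n\chi(\mathbf a-\mathbf u_{j-1})\,\mathbf u_j,\qquad\mathbf c(\mathbf y)=\mathbf u_0+\sum_{j=1}^n(\mathbf u_j-\mathbf u_{j-1})\prod_{i\le j}\chi_i.$$
The unscaled objective is
$$F(\mathbf x)=C_1H(\mathbf b-\mathbf t(\mathbf a))+C_2H(\mathbf a-\mathbf c(\mathbf y))+\sum_{j=1}^n\Big[H\big(\mathbf y_j-\chi(\mathbf b-\mathbf u_j)\mathbf u_j\big)-C_3\Theta(\mathbf y_j-\mathbf u_j)\Big].$$

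**Lemma B.1.** *There are universal constants $C_1,C_2,C_3,C$ such that*
$$F(\mathbf 0)-\inf F\le Cn,\qquad\|\nabla^2F\|\le C,\qquad\|\nabla_{\mathbf a,\mathbf b}F\|\le C,\qquad\|\nabla F\|\le C\sqrt n.$$
*Moreover, $\|\nabla F(\mathbf x)\|\ge1/9$ whenever $\|\mathbf y_j-\mathbf u_j\|>1/4$ for some $j$.*

**Proof.** *Derivatives of the pointer.* We have $\mathbf c=\mathbb E\,\mathbf u_J$, where $J$ counts the initial successes in independent trials with success probabilities $\chi_i$. For a unit vector $\mathbf e$, the function $\phi=\langle\mathbf e,\mathbf c\rangle$ is multilinear in the $\chi_i$. A trial matters only if all earlier trials succeed. Hence, for $i<k$,
$$\Big|\frac{\partial\phi}{\partial\chi_i}\Big|\le2P_i,\qquad\Big|\frac{\partial^2\phi}{\partial\chi_i\partial\chi_k}\Big|\le2P_{ik},\qquad\text{where }P_i=\prod_{l<i}\chi_l,\quad P_{ik}=\prod_{l<k,\,l\ne i}\chi_l.$$
Summing over the position of the first failure, and over the positions of the first two failures, gives
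$$\sum_iP_i(1-\chi_i)\le1,\qquad\sum_{i<k}P_{ik}(1-\chi_i)(1-\chi_k)\le1.$$
Since $1-\chi$ is non-negative with bounded Hessian, $\|\nabla\chi\|^2=O(1-\chi)$. The first sum then gives $\|\nabla\phi\|=O(1)$. The second shows that the off-diagonal blocks of $\nabla^2\phi$ have total Frobenius norm $O(1)$. Each diagonal block has norm $O(1)$, so $\|\nabla^2\phi\|=O(1)$.

*The four bounds.* The supports of the functions $\chi(\cdot-\mathbf u_j)$ are separated. Near any point, therefore, at most one term of $\mathbf t$ is nonzero, and at most one term of the last sum in $F$ involves $\mathbf b$. Each other term of that sum depends only on its own block $\mathbf y_j$. The derivative bounds follow from the chain rule. Also, $F\ge-C_3n$ and $F(\mathbf 0)\le\sqrt2(C_1+C_2+n)$.

*No early stationary points.* Let $C_0$ bound $\|\nabla\chi\|$ and the Jacobians of $\mathbf t$ and $\mathbf c$. Then
$$\begin{aligned}\|\nabla_{\mathbf b}F\|&\ge C_1\|\nabla H(\mathbf b-\mathbf t)\|-C_0,\\ \|\nabla_{\mathbf a}F\|&\ge C_2\|\nabla H(\mathbf a-\mathbf c)\|-C_0C_1,\\ \|\nabla_{\mathbf y_j}F\|&\ge C_3\|\nabla\Theta(\mathbf y_j-\mathbf u_j)\|-C_0C_2-1.\end{aligned}$$
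Choose $C_1=9(C_0+1)$, $C_2=9(C_0C_1+1)$ and $C_3=C_0C_2+2$. Suppose $\|\nabla F\|<1/9$. Then $\|\mathbf b-\mathbf t\|<1/8$, $\|\mathbf a-\mathbf c\|<1/8$, and no $\|\mathbf y_j-\mathbf u_j\|$ lies in $[1/8,1/4]$.

Let $j$ be the first index with $\|\mathbf y_j-\mathbf u_j\|>1/4$. Then $\mathbf c=\mathbf u_{j-1}$ in a neighborhood of $\mathbf y$. It follows that $\mathbf t(\mathbf a)=\mathbf u_j$, and then that $\chi(\mathbf b-\mathbf u_j)=1$. Thus
$$\nabla_{\mathbf y_j}F=\nabla H(\mathbf y_j-\mathbf u_j)-C_3\nabla\Theta(\mathbf y_j-\mathbf u_j).$$
Here $\nabla H$ and $-\nabla\Theta$ are both non-negative multiples of $\mathbf y_j-\mathbf u_j$. The norm is therefore at least $1/9$, a contradiction. ∎

**Proof of Theorem 3.2.** Set
$$m=\lceil C'\log T\rceil,\qquad n=\max\Big\{2,\Big\lceil\Big(\frac{16m\sqrt{L\Delta}\,T}{GM}\Big)^{2/3}\Big\rceil\Big\}.$$
Since $n\le2+(16mT)^{2/3}$, a large enough universal $C'$ ensures $m\ge16\log(1+nW)$.

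Let $\lambda=\frac12\sqrt{\Delta/(Ln)}$ and $f(\mathbf x)=L\lambda^2F(\mathbf x/\lambda)/C$. By Lemma B.1, $f$ is $L$-smooth, has initial gap at most $\Delta$, and satisfies
$$\|\nabla f\|\le G/2,\qquad\|\nabla_{\mathbf a,\mathbf b}f\|\le L\lambda<G/2.$$
Let $\mathbf z$ be uniform on the ball of radius $G/2$ in the coordinates $(\mathbf a,\mathbf b)$, and zero elsewhere. Both assumptions then hold.

Declare a job fast when the $(\mathbf a,\mathbf b)$-part of its gradient has norm at most $G/2-L\lambda$. This part is uniform on a ball that always contains the centered ball of that radius. For a fast job it is therefore uniform on the centered ball. At every point, a job is slow with probability
$$p=1-(1-2L\lambda/G)^{2m}\le\frac{2m\sqrt{L\Delta}}{G\sqrt n}.$$
Our choice of $n$ gives $n\ge8pT/M$.

In the rescaled coordinates $\mathbf x/\lambda$, let $\mathcal E_r$ consist of the points where, for some $j\ge r$, one of $\mathbf a,\mathbf b,\mathbf y_j$ is at distance at most $1/3$ from $\mathbf u_j$. A vector is this close to at most one member of each group. So the probability in (a) is at most $3n/W=1/(16T)$.

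Near a point outside $\mathcal E_r$, every factor $\chi$ or $\Theta$ centered at some $\mathbf u_j$ with $j\ge r$ vanishes. There, the first term of $F$ depends only on $\theta_{\le r}$ and does not involve $\mathbf y$. All other terms depend only on $\theta_{<r}$. Hence $\nabla_{\mathbf y}f$ is determined by $(\mathbf x,\theta_{<r})$, and $\nabla f$ by $(\mathbf x,\theta_{\le r})$. These determine the fast and slow laws respectively, so (b) holds with no error.

Outside $\mathcal E_r$ we have $\|\mathbf y_r-\mathbf u_r\|>1/3$. By Lemmas 3.1 and B.1, with probability at least $1/2$,
$$\|\nabla f(\hat{\mathbf x})\|^2\ge\Big(\frac{L\lambda}{9C}\Big)^2=\Omega\Big(\frac{L\Delta}n\Big).$$
Substituting $n$ completes the proof. ∎

**Proof of Theorem 3.3.** We use STORM (Cutkosky and Orabona, 2019), with the ordered weights of Dahan et al. and the normalized steps of Cutkosky and Mehta (2020).

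Set $\mathbf x_0=\mathbf x_1=\mathbf d_0=\mathbf 0$. Job $k$ has the points $(\mathbf x_k,\mathbf x_{k-1})$ and yields
$$\mathbf s_k=\nabla f(\mathbf x_k;\mathbf z_k)-(1-\beta)\nabla f(\mathbf x_{k-1};\mathbf z_k).$$
One initial job, fixed in advance, is job $1$. The results of the other initial jobs are replaced by zero. When job $k$ arrives in iteration $t$, set
$$\mathbf d_t=(1-\beta)\mathbf d_{t-1}+(1-\beta)^{t-k}\mathbf s_k,\qquad\mathbf x_{t+1}=\mathbf x_t-\eta\,\mathbf d_t/\|\mathbf d_t\|,$$
with no move if $\mathbf d_t=\mathbf 0$, and issue job $t+1$. Output a uniformly random point among $\mathbf x_1,\dots,\mathbf x_T$.

Take $\eta=\beta\sqrt{\Delta/L}$, so that $\|\mathbf s_k\|\le\beta G+L\eta\le2\beta G$. The full sum $\sum_{k\le t}(1-\beta)^{t-k}\mathbf s_k$ differs from $\mathbf d_t$ by fewer than $M$ terms. Its conditional means, taken in order of issue, telescope to $\nabla f(\mathbf x_t)-(1-\beta)^t\nabla f(\mathbf 0)$. Its martingale part has second moment at most $(2\beta G)^2/\beta$. Since $\|\nabla f(\mathbf 0)\|^2\le2L\Delta$,
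$$\mathbb E\|\mathbf d_t-\nabla f(\mathbf x_t)\|\le(1-\beta)^t\sqrt{2L\Delta}+2G(\beta M+\sqrt\beta).$$
Smoothness gives
$$f(\mathbf x_{t+1})\le f(\mathbf x_t)-\eta\|\nabla f(\mathbf x_t)\|+2\eta\|\mathbf d_t-\nabla f(\mathbf x_t)\|+L\eta^2/2.$$
Summing over $t$, we obtain
$$\mathbb E\|\nabla f(\hat{\mathbf x})\|\le\frac{4\sqrt{L\Delta}}{\beta T}+5G(\beta M+\sqrt\beta).$$
Choose $\beta=\min\{(\sqrt{L\Delta}/(GMT))^{1/2},(\sqrt{L\Delta}/(GT))^{2/3}\}\le1$, and apply Markov's inequality. ∎

## Appendix C: Convex Analysis

**Proof of Lemma 4.1.** The hypotheses imply
$$A\le s/3,\qquad\delta=\frac{A^2}{16dR}\le\frac{s^2}{2R}\le\frac s2.\tag{10}$$
Fix $\mathbf g$, and let $\psi(\mathbf y)=\varphi(\mathbf g-\mathbf y)$. We compare $P_{\mathbf w}(\mathbf g)$ and $Q(\mathbf g)$ term by term.

*The signal term.* Apply (8) with $\nu=2\delta/s$, and then (10):
$$\frac12\big(\psi(2\delta\mathbf w)-\psi(\mathbf 0)\big)\ge\delta\,\partial_{\mathbf w}\psi(\mathbf 0)-\frac{4\delta^2}{s^2}\psi(\mathbf 0)\ge\delta\,\partial_{\mathbf w}\psi(\mathbf 0)-\frac{2\delta}R\psi(\mathbf 0).\tag{11}$$

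*The ripple terms.* Since $\|\mathbf e_i-\mathbf w\|_1\le2$, we have $\|\mathbf Y_i\|_1\le2A\sqrt{w_i}\le s$. Averaging over $\vartheta$ and using (7),
$$\mathbb E_\vartheta\,\partial^2_{\mathbf Y_i}\psi=\frac{A^2w_i}2\Big(\partial^2_{\mathbf e_i}\psi+\frac{s^2}{4R^2}\partial^2_{\mathbf e_i-\mathbf w}\psi\Big)\ge\frac{A^2w_i}2\Big(\partial^2_{\mathbf e_i}\psi-\frac\psi{R^2}\Big).$$
The law of $\mathbf Y_i$ is symmetric, so we may apply (9) with $\mathbf v=\rho(u)\mathbf Y_i$. Its remainder satisfies
$$2\nu^4\le\frac{32A^4w_i}{s^4}\le\frac{A^2w_i}{4R^2}.$$
Write $\Psi_i(u)=\psi(Ru\mathbf e_i)$, so that $\Psi_i''(u)=R^2\partial^2_{\mathbf e_i}\psi(Ru\mathbf e_i)$. For $u\in[0,1]$, we obtain
$$\mathbb E_\vartheta\,\psi\big(Ru\mathbf e_i+(1-u)\mathbf Y_i\big)-\Psi_i(u)\ge\frac{A^2w_i}{2R^2}\Big(\frac{(1-u)^2}2\Psi_i''(u)-\Psi_i(u)\Big).$$
For $u<0$, the integrands of $P_{\mathbf w}$ and $Q$ coincide. Integrating by parts twice gives
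$$\int_0^1\Big(\frac{(1-u)^2}2\Psi_i''(u)-\Psi_i(u)\Big)du=-\Psi_i(0)-\frac12\Psi_i'(0)=-\psi(\mathbf 0)-\frac R2\partial_{\mathbf e_i}\psi(\mathbf 0).$$
Now sum over $i$ with the factor $1/(4d)$, and use $A^2/(8dR^2)=2\delta/R$. The ripple terms contribute to $P_{\mathbf w}(\mathbf g)-Q(\mathbf g)$ at least
$$-\frac{2\delta}R\psi(\mathbf 0)-\delta\,\partial_{\mathbf w}\psi(\mathbf 0).\tag{12}$$

The derivatives in (11) and (12) cancel. Since $Q(\mathbf g)\ge\psi(\mathbf 0)/2$ and $p=8\delta/R$, we conclude that
$$P_{\mathbf w}(\mathbf g)-Q(\mathbf g)\ge-\frac{4\delta}R\psi(\mathbf 0)\ge-p\,Q(\mathbf g).\qquad∎$$

**Choice of Parameters.** Set
$$\ell=\lceil20\log T\rceil,\qquad n=\big\lceil(T/M)^{1/8}\ell^{-5/4}\big\rceil,\qquad N=2\ell n,$$
$$R=\frac{\min\{G,DL\}}3,\qquad s=\frac R{\ell\sqrt d},\qquad p=2^{-15}\ell^{-3}N^{-7},$$
and define $\delta,A,\omega$ by (5).

**Lemma C.1.** *These parameters satisfy the hypotheses of Lemma 4.1, and the losses (4) satisfy Assumption 2.1 on all of $\mathbb R^d$.*

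**Proof.** Clearly $s\le R$. Using $A^2=2pdR^2$, $d=6N^2$ and $N\ge2\ell$,
$$\frac{128R^2A^2}{s^4}=256\,p\,d^3\ell^4=\frac{27\ell}{16N}\le1.$$
Thus Lemma 4.1 and (10) apply. A signal gradient has norm at most $R+2\delta$, and a ripple gradient at most $2R+2A$. Both are at most $3R\le G$.

For smoothness, let $\Sigma=\operatorname{diag}(\mathbf w)-\mathbf w\mathbf w^\top$, so that $\|\Sigma\|\le1$. Direct differentiation gives
$$\nabla^2f=\frac\delta\gamma\Sigma,\qquad\nabla^2\sqrt{w_i}=\frac{\sqrt{w_i}}{\gamma^2}\Big(\frac14(\mathbf e_i-\mathbf w)(\mathbf e_i-\mathbf w)^\top-\frac12\Sigma\Big).$$
For a coordinate that is not a key, $w_i$ is identically zero and the second formula is trivial. Since $\|\mathbf e_i-\mathbf w\|^2\le2$, we get $\|\nabla\sqrt{w_i}\|\le1/\gamma$ and $\|\nabla^2\sqrt{w_i}\|\le1/\gamma^2$.

As $\omega\ge1/\gamma$, the Hessian of a ripple loss has norm at most $(A/\omega)(\omega+1/\gamma)^2\le4A\omega$. As $\delta\le A$, the Hessian of a signal loss has norm at most $2\delta/\gamma\le4A\omega$. Finally, $\omega^2=\ell^2d/\gamma^2$ and $\gamma^2=D^2/(8N^3)$, so
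$$(4A\omega)^2=9216\,p\,\ell^2N^7R^2/D^2\le1024\,p\,\ell^2N^7L^2\le L^2.\qquad∎$$

Split the layers into $n$ consecutive groups of $2\ell$ layers, and let $\theta_r$ be the keys of group $r$. Let $\mathcal E_r$ be the set of $\mathbf x\in\mathcal K$ with $x_{j,\pi_j}<-\gamma$ for each of the first $\ell$ layers $j$ of group $r$. Let $\mathbf w^{(r)}(\mathbf x)$ be $\mathbf w(\mathbf x)$ restricted to the first $r$ groups and renormalized. It depends only on $\mathbf x$ and $\theta_{\le r}$.

**Lemma C.2.** *For every $\mathbf x\in\mathcal K$, we have $\Pr\{\mathbf x\in\mathcal E_r\mid\theta_{<r}\}\le3^{-\ell}$. If $\mathbf x\notin\mathcal E_r$, then*
$$f(\mathbf x)-f^\star\ge\delta a/2,\qquad\|\mathbf w(\mathbf x)-\mathbf w^{(r)}(\mathbf x)\|_1\le4e^{-\ell}.$$

**Proof.** In each layer, at most $a/\gamma=2N$ of the $6N$ coordinates lie below $-\gamma$. The first claim follows because the keys are independent.

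If $\mathbf x\notin\mathcal E_r$, then some layer $j\le2\ell r-\ell$ has $v_j\ge-1-j\ge-N$. Hence $f(\mathbf x)\ge-\delta\gamma N=-\delta a/2$. Setting all key coordinates to $-a$ and the others to zero shows that
$$f^\star\le-\delta a+\delta\gamma\log\sum_{k\ge1}e^{-k}\le-\delta a.$$

Every layer $k$ beyond group $r$ satisfies $k\ge j+\ell+1$ and $v_k\le-k$. These layers have total weight at most $\sum_{k\ge j+\ell+1}e^{1+j-k}\le2e^{-\ell}$. Removing them and renormalizing changes $\mathbf w$ by twice their weight in the $\ell_1$ norm. ∎

**Proof of Theorem 4.2.** We verify the hypotheses of Lemma 3.1 for the rule (6). Condition (a) follows from Lemma C.2. For (b), take
$$Q_r^0=Q,\qquad Q_r^1=\frac{P_{\mathbf w^{(r)}(\mathbf x)}-(1-p)Q}p.$$
By Lemma 4.1, $Q_r^1$ is a probability density. Under (6), the pair $(S,\tilde{\mathbf g})$ has exactly the law required in (b), except that $\mathbf w$ appears in place of $\mathbf w^{(r)}$. There are therefore two errors to bound.

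*Clipping.* Since $\operatorname{sech}(t)\le2e^{-|t|}$ and $R/\sqrt d=\ell s$, the true gradient differs from $\tilde{\mathbf g}$ with probability at most $2de^{-\ell}$.

*Truncation.* Let $\mathbf x\notin\mathcal E_r$ and $b=4e^{-\ell}\le1$. Replacing $\mathbf w$ by $\mathbf w^{(r)}$ moves $2\delta\mathbf w$ by at most $2\delta b$ in the $\ell_1$ norm. It moves each $\sqrt{w_i}$ by at most $\sqrt b$, and hence moves $\mathbf Y_i$ by at most $A(2\sqrt b+b)\le3A\sqrt b$ in that norm. By (10), both movements are at most $s\sqrt b$. By Lemma A.1, the total variation between $P_{\mathbf w}$ and $P_{\mathbf w^{(r)}}$ is at most $\sqrt b/2=e^{-\ell/2}$.

We have $d\le24\ell^2T^2$, $\ell\ge22$ and $e^{-\ell/2}\le T^{-10}$. The two errors therefore sum to at most $2T^{-8}\le1/(16T)$, which proves (b).

Next, $T/M\le\ell^{10}n^8=\ell^2(N/2)^8$. It follows that $8pT/M\le2^{-20}N/\ell\le n$. Lemmas 3.1 and C.2 now give keys for which
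$$\mathbb Ef(\hat{\mathbf x})-f^\star\ge\frac{\delta a}4=\frac{pRD}{32\sqrt{2N}}=\Omega\big(RD\,\ell^{-3}N^{-15/2}\big).$$
Because $T/M\ge\log^{10}T$, the ceiling in the definition of $n$ costs only a constant factor. Thus $N=O((T/M)^{1/8}\ell^{-1/4})$. Substituting this bound gives the stated rate and dimension. ∎

**Proof of Theorem 4.3.** We use accelerated dual averaging (Xiao, 2010), and treat the pending gradients as an error buffer (Stich and Karimireddy, 2019).

Let $K=\lceil(T/M)^{2/5}\rceil$, $B=\lfloor T/K\rfloor$ and $\Lambda_k=k(k+1)/2$. Ignore the results of the initial jobs, and pick $\mathbf x_0=\mathbf v_0\in\mathcal K$. Block $k\in[K]$ consists of the jobs issued in iterations $(k-1)B+1,\dots,kB$. All of them are issued at
$$\mathbf y_k=(\Lambda_{k-1}\mathbf x_{k-1}+k\mathbf v_{k-1})/\Lambda_k.$$
After iteration $kB$, let $\mathbf q_k$ be the sum of all gradients received so far, where those from block $j$ have weight $j/B$. With $\eta\le1/(4L)$, set
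$$\mathbf v_k=\arg\min_{\mathbf v\in\mathcal K}\Phi_k(\mathbf v),\qquad\Phi_k(\mathbf v)=\langle\mathbf q_k,\mathbf v\rangle+\frac{\|\mathbf v-\mathbf v_0\|^2}{2\eta},\qquad\mathbf x_k=\frac{\Lambda_{k-1}\mathbf x_{k-1}+k\mathbf v_k}{\Lambda_k}.$$
The output is $\mathbf x_K$.

Write $\mathbf h_k=\mathbf v_k-\mathbf v_{k-1}$, so that $\mathbf x_k-\mathbf y_k=k\mathbf h_k/\Lambda_k$. Smoothness and convexity at $\mathbf y_k$ give
$$\Lambda_kf(\mathbf x_k)\le\Lambda_{k-1}f(\mathbf x_{k-1})+kf^\star+k\langle\nabla f(\mathbf y_k),\mathbf v_k-\mathbf x^\star\rangle+L\|\mathbf h_k\|^2.\tag{13}$$
Put $\mathbf q_0=\mathbf 0$. Strong convexity gives $\Phi_{k-1}(\mathbf v_k)\ge\Phi_{k-1}(\mathbf v_{k-1})+\|\mathbf h_k\|^2/(2\eta)$. Summing this and using $\Phi_K(\mathbf v_K)\le\Phi_K(\mathbf x^\star)$,
$$\sum_k\langle\mathbf q_k-\mathbf q_{k-1},\mathbf v_k-\mathbf x^\star\rangle\le\frac{D^2}{2\eta}-\frac1{2\eta}\sum_k\|\mathbf h_k\|^2.\tag{14}$$

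Let $\nabla f(\mathbf y_k)+\boldsymbol\xi_k$ be the mean of all $B$ gradients of block $k$, whether or not they arrive. Given the history before that block, $\boldsymbol\xi_k$ has mean zero and second moment at most $\sigma^2/B$. Let $\mathbf b_k$ be the weighted sum of the gradients pending after iteration $kB$, with $\mathbf b_0=\mathbf 0$. Then $\|\mathbf b_k\|\le KGM/B$, and
$$k\nabla f(\mathbf y_k)=(\mathbf q_k-\mathbf q_{k-1})+(\mathbf b_k-\mathbf b_{k-1})-k\boldsymbol\xi_k.$$
Insert this identity into (13) and sum over $k$. Apply (14), sum the $\mathbf b$-terms by parts, and use $\mathbb E\langle\boldsymbol\xi_k,\mathbf v_{k-1}-\mathbf x^\star\rangle=0$. This gives
$$\begin{aligned}\Lambda_K\big(\mathbb Ef(\mathbf x_K)-f^\star\big)&\le\frac{D^2}{2\eta}+D\,\mathbb E\|\mathbf b_K\|-\sum_k\mathbb E\Big[\langle\mathbf b_{k-1}+k\boldsymbol\xi_k,\mathbf h_k\rangle+\frac{\|\mathbf h_k\|^2}{4\eta}\Big]\\&\le\frac{D^2}{2\eta}+DKV+2\eta K^3V^2,\end{aligned}$$
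where $V^2=G^2M^2/B^2+\sigma^2/B$ and the last step uses Young's inequality. Choose $\eta=\min\{1/(4L),D/(VK^{3/2})\}$. Since $B\ge T/(2K)$,
$$\mathbb Ef(\mathbf x_K)-f^\star\le O\Big(\frac{LD^2}{K^2}+\frac{DGM\sqrt K}T+\frac{D\sigma}{\sqrt T}\Big).$$
Substituting $K$ completes the proof. ∎
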